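# When Forgetting Destabilizes the Hierarchical RLS: Sharp Small-Gain Thresholds in Dimension and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much forgetting the hierarchical recursive least squares (HRLS) of Slavakis tolerates when its gain is small. The unknown system is a fixed vector of $\mathbb R^D$ observed in Gaussian noise, and the regularizer is any Lipschitz convex function, such as the $\ell_1$-norm. Let $\alpha\in[1/2,1)$ be the averaging parameter and $\gamma<1$ the forgetting factor. Consider IID Gaussian inputs with any nonsingular covariance, and fix $\gamma$ and $p>0$. For all sufficiently small gains, the $p$th moment of the error is bounded if $p$ is below $4\alpha/(1-\alpha)-2D$ and unbounded if $p$ is above it. If this number is negative, HRLS diverges exponentially with probability one. At the recommended $\alpha=1/2$, this happens for every $D\ge3$. For white Gaussian inputs, the memory length that restores stability is found with its exact leading constant. For deterministic inputs with normalized excitation level $m\to0$, the largest safe forgetting rate of constant-parameter HRLS is $1-\gamma=(2\alpha+o(1))m$. The matching examples are two-dimensional and also cover exact spectral normalization.

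## I. Introduction

### A. Problem statement

Consider the linear-regression model
$$b_n=a_n^\top\theta_*+\eta_n,\qquad n\ge1,$$
with inputs $a_n\in\mathbb R^D$ and a fixed unknown $\theta_*$. Throughout, the noise $(\eta_n)_n$ is independent and identically distributed (IID) $\mathcal N(0,\sigma^2)$, with $\sigma>0$, and is independent of the inputs.

HRLS [1] is the least-squares instance of the stochastic Fejér-monotone hybrid steepest descent method. It minimizes a convex loss $g$ over the solutions of the normal equations, which it accesses through nonexpansive mappings $T_n$ built from sample correlations. The convergence analysis of [1] requires $T_n$ to converge.

A principal motivation for the constant step size of HRLS is tracking, however. For that purpose, [1, Sec. IV-A] and [3] employ exponentially weighted correlations:
$$R_n:=\frac1{\Gamma_n}\sum_{\nu=1}^n\gamma^{n-\nu}a_\nu a_\nu^\top,\qquad r_n:=\frac1{\Gamma_n}\sum_{\nu=1}^n\gamma^{n-\nu}b_\nu a_\nu,\qquad \Gamma_n:=\sum_{\nu=1}^n\gamma^{n-\nu},$$
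where $\gamma\in[0,1)$. The mappings then fluctuate forever, although each one remains nonexpansive. The natural extension of [1] would assert that the error stays bounded, at least for small gains. This paper shows that such an extension is false, and identifies the thresholds at which it fails.

### B. Case study: The recommended tuning

Take the $\ell_1$-norm, standard Gaussian inputs and $\alpha=1/2$, the value reported as fastest in [1]. Let $\mu$ be the gain, defined in Section II-A, and let $N:=1/(1-\gamma)$ be the memory length. Fix $D$ and let $\mu\to0$ with $\mu N^2\to\chi<\infty$. The results below give the following picture.

| Memory | Behavior of HRLS |
|---|---|
| $4\chi>D-1$ | Bounded mean-square error |
| $D-2<4\chi<D-1$ | Bounded in probability, unbounded mean-square error |
| $4\chi<D-2$ | Exponential divergence almost surely (a.s.) |

Every fixed forgetting factor corresponds to $\chi=0$. Hence, for $D\ge3$, lowering the gain far enough always makes HRLS diverge, even though the system never changes.

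### C. Prior art

HRLS originates in the deterministic method of [2]. Both [1] and [3] test it with forgetting, but their convergence results for HRLS assume that the sample correlations converge. Those results do not cover the present setting.

The closest theory concerns stochastic momentum methods. For $\gamma=0$ and $g=0$, the homogeneous part of HRLS agrees, apart from the normalization of its gain, with the time-rescaled recursion of Varre and Flammarion [4]. Their guarantee for averaged iterates uses the statistical condition number of [5]. For Gaussian inputs, and in the present notation, it requires $\alpha/(1-\alpha)\ge2(D+2)$. Dimension-dependent tuning appears also in [6]. Divergence of stochastic Nesterov iterations is shown in [7], [8], and sufficient conditions for moment contraction are given in [9]. Heavy tails of constant-step stochastic gradient descent are studied in [10].

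It is thus known that multiplicative noise can destabilize momentum, and that dimension matters. These studies use a new sample or mini-batch per step. They do not quantify the protection offered by exponential averaging of the data, which is what HRLS relies on.

The mechanism studied here is parametric excitation of weakly damped oscillators. Moment Lyapunov exponents and stochastic averaging are the classical tools for it [11], [12], and are applied to two coupled oscillators in [13]. Related weak-noise expansions in many dimensions appear in [14]. The proofs borrow the idea of averaging in a rotating frame from this literature, and derive the required estimates directly.

### D. Contributions and structure of the manuscript

Theorem 1 gives the exact small-gain threshold for every moment under Gaussian inputs, as well as a.s. divergence of the nonlinear algorithm from every initialization. The threshold is independent of the input covariance, the forgetting factor and the Lipschitz regularizer. In terms of the ratio used in [4], the mean-square boundary is $\alpha/(1-\alpha)=(D+1)/2$, and the divergence boundary is $\alpha/(1-\alpha)=D/2$.

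Theorem 2 shows how growing memory moves these boundaries for white inputs. Theorem 3 gives the sharp worst-case forgetting rate for constant-parameter HRLS under weak deterministic excitation.

The results are stated in Section II. Section III presents the lemmas behind them, and the appendices contain the proofs.

## II. The Exponentially Weighted HRLS and Its Properties

### A. The mappings and their gain

The symbol $|\cdot|$ denotes the Euclidean or spectral norm. Put $\beta:=1-\alpha$ and $h:=1-\gamma$. The two flavors of HRLS use
$$T_nx:=x-G_n(R_nx-r_n),\qquad G_n:=\begin{cases}\varpi_n^{-1}I,\quad \varpi_n\ge|R_n| &\text{(HRLSa)},\\ \kappa(I+\kappa R_n)^{-1},\quad\kappa>0&\text{(HRLSb)},\end{cases}$$
where $\varpi_n>0$ is a function of $a_1,\dots,a_n$. The matrix $M_n:=G_nR_n$ is symmetric, and $0\preceq M_n\preceq I$.

HRLS is said to have *gain* $\mu$ if it is HRLSb with $\kappa=\mu$, or HRLSa with
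$$\max\{\mu^{-1},|R_n|\}\le\varpi_n\le\mu^{-1}+|R_n| .$$
In particular, $\varpi_n=|R_n|+\epsilon_\varpi$, the rule that [1] approximates by power iterations, has gain $1/\epsilon_\varpi$.

### B. The recursion

Let $g:\mathbb R^D\to\mathbb R$ be convex and Lipschitz, $\lambda>0$, $\alpha\in[1/2,1)$, and $T_n^{(\alpha)}:=\alpha T_n+\beta\,\mathrm{Id}$. From arbitrary deterministic $x_0$ and $T_0$, HRLS sets $x_{1/2}:=T_0^{(\alpha)}x_0$ and
$$x_{n+1/2}:=x_{n-1/2}-T^{(\alpha)}_{n-1}x_{n-1}+T_nx_n\quad(n\ge1),\qquad x_{n+1}:=\operatorname{Prox}_{\lambda g}(x_{n+1/2})\quad(n\ge0).\tag{1}$$

The error $z_n:=x_n-\theta_*$ oscillates, so its growth is measured by
$$\Delta_n:=|z_n|+|z_{n+1}| .$$
HRLS is said to *diverge exponentially* if $\liminf_n n^{-1}\log\Delta_n>0$ a.s.

### C. Main theoretical properties

**Theorem 1 (Fixed forgetting factor).** *Let the inputs be IID $\mathcal N(0,R)$ with $R\succ0$. Fix $\gamma\in[0,1)$, $p>0$ and $\varepsilon\in(0,1)$, and define*
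$$p_*:=\frac{4\alpha}{\beta}-2D,\qquad c_*:=\frac{\beta\lambda_{\min}(R)}8 .$$
*There exists $\mu_0>0$, independent of $g$, $\lambda$, $\sigma$, $\theta_*$ and the initialization, such that HRLS with any gain $\mu<\mu_0$ has the following properties.*

*(i) If $p<p_*$, then $\sup_n\mathbb E|z_n|^p<\infty$.*

*(ii) If $p>p_*$, then $\liminf_n n^{-1}\log\mathbb E\Delta_n^p>0$.*

*(iii) If $p_*<0$, that is, $\alpha<D/(D+2)$, then*
$$\liminf_n n^{-1}\log\Delta_n\ge(1-\varepsilon)c_*|p_*|\mu\quad\text{a.s.}$$

**Theorem 2 (Growing memory).** *Let the inputs be IID $\mathcal N(0,I)$, and let $\gamma=\gamma(\mu)$ satisfy $\mu/(1-\gamma)^2\to\chi\in[0,\infty)$ as $\mu\to0$. Then the assertions of Theorem 1 hold with*
$$p_*:=\frac{4\alpha}\beta+16\alpha\chi-2D,\qquad c_*:=\frac{\beta}{8(1+4\beta\chi)} .$$

*Proof of Theorems 1 and 2.* See Appendix C. ∎

A small gain need not be the user's choice, since weak inputs have the same effect.

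**Corollary 1.** *Let $D>2\alpha/\beta$. Fix any $\gamma<1$, any gain and any $R\succ0$. For all sufficiently small $\rho>0$, HRLS diverges exponentially on IID $\mathcal N(0,\rho R)$ inputs.*

*Proof.* Dividing $(a_n,b_n)$ by $\sqrt\rho$ expresses the same mappings $T_n$ as an HRLS with covariance $R$ and gain $\rho\mu$. Apply Theorem 1(iii), whose $\mu_0$ does not depend on $\sigma$. ∎

Divergence is also not particular to Gaussian inputs.

**Corollary 2.** *Let the inputs be IID with covariance $R\succ0$. Suppose that $R^{-1/2}a_1$ has independent, centered, sub-Gaussian entries with fourth moments at most $k_4$, where $k_4\ge3$. If $D>1+2k_4+2\alpha/\beta$, then for every fixed $\gamma<1$, HRLS diverges exponentially for all sufficiently small gains.*

*Proof.* See Appendix C. ∎

For white Gaussian inputs, a memory of order $\mu^{-1/2}$ suffices. Worst-case inputs demand much more.

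**Theorem 3 (Deterministic inputs).** *For every $\varepsilon\in(0,1)$ there exists $m_0=m_0(\alpha,\varepsilon)>0$ such that the following hold for $0<m<m_0$.*

*(i) Let $1-\gamma\le(2\alpha-\varepsilon)m$. Consider HRLSb, or HRLSa with constant $\varpi_n$. In any dimension, and for any deterministic inputs such that $M_n\succeq mI$ for all large $n$, one has $\sup_n\mathbb E|z_n|^p<\infty$ for every $p>0$.*

*(ii) Let $1-\gamma=(2\alpha+\varepsilon)m$. For each of the rules $\varpi_n\equiv1$, $\varpi_n=|R_n|$ and $\kappa=1$, there are periodic inputs in the unit ball of $\mathbb R^2$ such that $M_n\succeq mI$ for all large $n$ and HRLS diverges exponentially.*

*Proof.* See Appendices D and E. ∎

For $\varpi_n=|R_n|$, the inequality $M_n\succeq mI$ says that $R_n$ has condition number at most $1/m$. Thus, even with the largest admissible step, a worst-case guarantee requires a memory at least proportional to the condition number.

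## III. Performance Analysis

The first observation is that a Lipschitz regularizer acts only as a bounded force on a linear recursion. Define
$$e_n:=r_n-R_n\theta_*,\qquad d_n:=(\mathrm{Id}-T_n)x_n=M_nz_n-G_ne_n,\qquad w_n:=\beta\sum_{\nu=1}^nd_\nu .$$

**Lemma 1.** *The state $\bar u_n:=(z_{n+1},w_n)$ satisfies*
$$\bar u_n=A(M_n)\bar u_{n-1}+f_n,\qquad A(M):=\begin{pmatrix}I-M&-I\\ \beta M&I\end{pmatrix},\qquad f_n:=\begin{pmatrix}G_ne_n-\lambda\xi_{n+1}\\-\beta G_ne_n\end{pmatrix},\tag{2}$$
*where $\xi_{n+1}\in\partial g(x_{n+1})$ is bounded by the Lipschitz constant of $g$. The matrices $A(M)^{\pm1}$ are uniformly bounded over $0\preceq M\preceq I$.*

*Proof.* By (1), $x_{3/2}=x_1-d_1$, and induction gives $x_{n+1/2}=x_n-d_n-w_{n-1}$. Since $x_{n+1/2}=x_{n+1}+\lambda\xi_{n+1}$, (2) follows. With $Z:=(I-\alpha M)^{-1}$, which has norm at most $1/\beta$,
$$A(M)^{-1}=\begin{pmatrix}Z&Z\\-\beta ZM&Z(I-M)\end{pmatrix}.\tag{3}$$
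∎

For frozen $M$, each eigendirection is a damped oscillator. Its energy is a variant of the Fejér functional of [1], [2].

**Lemma 2.** *For $s\in(0,1]$, let $F_s(z,w):=\beta z^2+2\beta zw+w^2/s$ and $(z',w'):=A(s)(z,w)$. Then*
$$F_s(z',w')-F_s(z,w)=-\beta w'^2-\beta s(2\alpha-\beta-\alpha^2s)z^2 .\tag{4}$$

*Proof.* Write $F_s(z',w')=\beta(z'+w')^2-\beta w'^2+w'^2/s$. Substitute $z'+w'=(1-\alpha s)z$ in the first term and $w'=w+\beta sz$ in the last. ∎

Informally, these oscillators have frequency of order $\sqrt\mu$ and damping of order $\mu$. Fluctuations of $R_n$ inject energy at a rate that is also of order $\mu$, so the gain cancels from the balance. A fixed exponential window does not help, because it passes low frequencies without attenuation.

To make this precise for IID inputs, set
$$S:=R^{1/2},\qquad\omega:=\sqrt{\beta\mu},\qquad u_n:=\big(z_{n+1},(\omega S)^{-1}w_n\big),$$
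and let $A_n$ be $A(M_n)$ in these coordinates. For $u=(z,v)$, put $|u|_R^2:=|Sz|^2+|Sv|^2$. The fluctuations are described by
$$\zeta_n:=S^{-1}a_na_n^\top S^{-1}-I,\qquad W_0:=-I,\qquad W_n:=\gamma W_{n-1}+h\zeta_n,\qquad y_n:=\frac\omega h|W_n| .$$
Thus $(1-\gamma^n)R_n=S(I+W_n)S$. Let $\mathcal F_n$ be generated by the data up to time $n$, and choose $n_0\ge1$ with $\gamma^{n_0}\le\mu$.

**Lemma 3.** *Consider the setting of Theorem 1, Theorem 2 or Corollary 2, and put $\ell:=\lceil\omega^{-7/4}\rceil$. For every $p\in\mathbb R$ there are $K>0$ and a function $\Psi_p$ on the unit sphere with the following property. For $n\ge n_0$, $\Phi:=A_{n+\ell}\cdots A_{n+1}$ and any $\mathcal F_n$-measurable unit vector $u$,*
$$\mathbb E\big[|\Phi u|^pe^{Ky_{n+\ell}}\mid\mathcal F_n\big]\le\exp\big(Ky_n+\mu\ell[\Psi_p(u)+o(1)]\big),\tag{5}$$
$$\mathbb E\big[|\Phi u|^pe^{-Ky_{n+\ell}}\mid\mathcal F_n\big]\ge\exp\big(-Ky_n+\mu\ell[\Psi_p(u)+o(1)]\big).\tag{6}$$
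*The $o(1)$ terms are deterministic and vanish as $\mu\to0$, uniformly in $n$, $u$ and the rule for $G_n$. In Theorems 1 and 2, with $\chi=0$ in the former,*
$$\Psi_p(u)=\frac{\beta\,p\,(p-p_*)}{8(1+4\beta\chi)}\,|u|_R^2 .\tag{7}$$
*In Corollary 2, $\sup_u\Psi_p(u)<0$ for some $p<0$.*

*Proof.* See Appendix B. ∎

The sign of (7) does not depend on $u$. This is why the threshold can be computed for every covariance without knowing the distribution of the direction of $u_n$.

## IV. Conclusions

With Lipschitz regularizers and Gaussian noise, HRLS has sharp small-gain limits on forgetting. Under Gaussian inputs and fixed memory, $\alpha$ must approach one as the dimension grows. Otherwise the memory must grow, like $\mu^{-1/2}$ for white Gaussian inputs. Worst-case inputs require memory of order $1/m$ for every $\alpha$.

The thresholds are asymptotic, and those for random inputs are proved at fixed dimension. The boundary cases, explicit values of $\mu_0$ and $m_0$, and regularizers of superlinear growth are not treated.

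## Appendix A: Mathematical Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. Two martingale facts are used [15].

- *Maximal inequality.* A nonnegative supermartingale started at $x$ ever exceeds $t$ with probability at most $x/t$.
- *Lévy's law.* If $E\in\sigma(\bigcup_n\mathcal F_n)$, then $\mathbb P(E\mid\mathcal F_n)\to1_E$ a.s.

**Lemma 4.** *Suppose that $\sup_n\mathbb E|G_ne_n|^q<\infty$ for every $q>0$, and let $(n_j)_j$ be an increasing arithmetic progression. If $\mathbb E|\bar u_{n_j}|^p$ is bounded, then so is $\mathbb E|z_n|^p$. A positive lower exponential growth rate of $|\bar u_{n_j}|$ in $n_j$, a.s. or in $p$th moment, is inherited by $\Delta_n$.*

*Proof.* The sums $\phi_j:=\sum_{n_{j-1}<k\le n_j}(1+|G_ke_k|)$ have bounded moments. By Borel–Cantelli, $\phi_j\le j$ eventually a.s. The first row of (2) gives $|\bar u_{n-1}|\le C(\Delta_n+|f_n|)$. Hence, for $n_{j-1}<n\le n_j$,
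$$|z_n|\le C(|\bar u_{n_{j-1}}|+\phi_j),\qquad|\bar u_{n_j}|\le C(\Delta_n+\phi_j).$$
These inequalities imply the claims. ∎

## Appendix B: Proof of Lemma 3

In all three settings, $h\ge c\omega$ and the entries of $\zeta_n$ are centered and sub-exponential. Constants in this appendix do not depend on $\mu$, and each estimate holds for all sufficiently small $\mu$. Relabel the starting time as $0$. Expectations and $L^q$-norms $\|\cdot\|_q$ are conditional on the data up to that time.

### 1) Memory and one-step estimates

Write $W_k=\gamma^kW_0+V_k$, where $V_k:=h\sum_{\nu=1}^k\gamma^{k-\nu}\zeta_\nu$, and put $Y_k:=(\omega/h)|V_k|$.

Each entry of $\zeta_\nu$ has moment-generating function at most $e^{Ct^2}$ for $|t|\le c$. Since $h\sum_i\gamma^{2i}\le1$, independence gives $\mathbb E\exp(c|V_k|/\sqrt h)\le C$. As $h\ge c\omega$, it follows that $\mathbb E\exp(cY_k/\sqrt\omega)\le C$. Thus, for fixed $K$ and $q$,
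$$y_k\le\gamma^ky_0+Y_k,\qquad\|e^{\pm KY_k}-1\|_q\le C_{K,q}\sqrt\omega .\tag{8}$$
This holds from any starting time, including the actual time zero.

The definition of the gain implies
$$\frac{\mu}{1+\mu|R_k|}I\preceq G_k\preceq\mu I .\tag{9}$$
After time $n_0$, therefore,
$$|M_k|\le C\mu(1+|W_k|),\qquad|M_k-\mu S(I+W_k)S|\le C\mu^2(1+|W_k|)^2 .$$
By (2) and (3),
$$|A_k^{\pm1}-I|\le C(\omega+|M_k|/\omega)\le C\omega(1+|W_k|).\tag{10}$$

Define
$$J:=\begin{pmatrix}0&-S\\S&0\end{pmatrix},\qquad \mathsf N(W):=\begin{pmatrix}0&0\\WS&0\end{pmatrix},\qquad H:=\frac\beta2\begin{pmatrix}R&0\\0&R\end{pmatrix}-\begin{pmatrix}R&0\\0&0\end{pmatrix}.$$
Up to an error $O(\omega^3(1+|W_k|)^2)$, the matrix $A_k$ equals
$$I+\omega J+\omega\mathsf N(W_k)-\mu\operatorname{diag}(R+SW_kS,0).$$
Since $J^2=-\operatorname{diag}(R,R)$,
$$e^{-\omega J}A_k=I+\omega\mathsf N(W_k)+\omega^2L(W_k)+\mu H+O\big(\omega^3(1+|W_k|)^2\big),$$
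where $L$ is a fixed linear map.

The matrices $e^{tJ}$ are orthogonal. It therefore suffices to study $\Phi_k:=e^{-k\omega J}A_k\cdots A_1$. With $t_k:=(k-1)\omega$,
$$\Phi_k=(I+B_k+E_k)\Phi_{k-1},\qquad B_k:=e^{-t_kJ}\big[\omega\mathsf N(V_k)+\omega^2L(V_k)+\mu H\big]e^{t_kJ},$$
where $|E_k|\le C\omega\gamma^k|W_0|+C\omega^3(1+|W_k|)^2$. Consequently, for any block length $\ell$,
$$\|B_k\|_q\le C\omega,\qquad\sum_{k\le\ell}\|E_k\|_q\le C(y_0+y_0^2+\omega^3\ell).\tag{11}$$

### 2) Expansion of a block

For $a\in\{1,3/2,7/4\}$, let $\ell=\lceil\omega^{-a}\rceil$ and $\delta:=\omega\sqrt\ell$. Then $\sqrt\omega\le\delta\le2\omega^{1/8}$. Consider the following statement.

> $(\mathrm P_a)$ For every $q$ there is $C$ such that $\|\Phi_k^{\pm1}\|_q\le Ce^{Cy_0}$ for all $k\le\ell$ and all starting times $n\ge n_0$.

Define $Z_k^{(0)}:=I$ and
$$Z_k^{(i)}:=\sum_{k\ge k_1>\dots>k_i\ge1}B_{k_1}\cdots B_{k_i}.$$
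For fixed $i$ and $q$, and all $k\le\ell$,
$$\|Z_k^{(i)}\|_q\le C\delta^i .\tag{12}$$

To see this, choose the random part in $r$ of the factors and the term $\mu H$ in the others. Each entry of the resulting matrix is a sum, over $\nu_1,\dots,\nu_r\le\ell$, of deterministic $r$-linear forms in $(\zeta_{\nu_1},\dots,\zeta_{\nu_r})$. Since $h\sum_j\gamma^j=1$, these forms have norm at most $C\omega^r(\mu\ell)^{i-r}$. In an even $q$th moment, every term in which some index occurs exactly once vanishes. At most $C\ell^{rq/2}$ terms remain. Together with $\mu\ell=\delta^2/\beta$, this proves (12).

Let $Z_k:=\sum_{i=0}^9Z_k^{(i)}$. Then $Z_k-Z_{k-1}=B_k(Z_{k-1}-Z_{k-1}^{(9)})$, and telescoping gives
$$\Phi_\ell-Z_\ell=\sum_{k=1}^\ell\Phi_\ell\Phi_k^{-1}\big(E_kZ_{k-1}+B_kZ^{(9)}_{k-1}\big).$$

Assume $(\mathrm P_a)$. Applying it from time $k$ and using (8) shows that $\|\Phi_\ell\Phi_k^{-1}\|_q\le Ce^{Cy_0}$. Also $\omega^3\ell\le\delta^3$, and $\omega\ell\delta^9=\delta^{11}/\omega\le C\delta^3$. Hölder's inequality, (11) and (12) now yield
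$$\big\|\Phi_\ell-I-Z_\ell^{(1)}-Z_\ell^{(2)}\big\|_q\le Ce^{Cy_0}(y_0+\delta^3).\tag{13}$$
Using also $\Phi_\ell^{-1}-I=\Phi_\ell^{-1}(I-\Phi_\ell)$,
$$\|\Phi_\ell^{\pm1}\|_q\le1+Ce^{Cy_0}(y_0+\delta)\le e^{2C(y_0+\delta)}.\tag{14}$$

### 3) Proof of $(\mathrm P_a)$

For $k\le\lceil1/\omega\rceil$, (10) gives
$$|\Phi_k^{\pm1}|\le\exp\Big(C+Cy_0+C\omega\sum_{\nu\le k}|\zeta_\nu|\Big).$$
Independence and $\mathbb Ee^{C\omega|\zeta_1|}=1+O(\omega)$ prove $(\mathrm P_1)$.

Suppose that $(\mathrm P_a)$ holds. Since $\gamma^\ell\le e^{-h/\omega}\le e^{-c}$, estimates (8) and (14) give, for every sufficiently large fixed $K$,
$$\mathbb E\big[|\Phi_\ell^{\pm1}|^qe^{Ky_\ell}\big]\le e^{Ky_0+C\delta}.$$
Iterate this over $O(1/\delta)$ consecutive blocks, and use $(\mathrm P_a)$ on the last, incomplete one. Because $\ell/\delta\asymp\omega^{-1-a/2}$, the result is $(\mathrm P_{1+a/2})$. Hence $(\mathrm P_{3/2})$ and $(\mathrm P_{7/4})$ hold.

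From now on, $a=7/4$. Thus $\delta\asymp\omega^{1/8}$ and $h\ell\to\infty$.

### 4) The $p$th power

For $|u|=1$ and $u+x\ne0$,
$$\Big||u+x|^p-1-p\langle u,x\rangle-\tfrac p2|x|^2-\tfrac{p(p-2)}2\langle u,x\rangle^2\Big|\le C|x|^3(1+|u+x|^p).$$
This is Taylor's theorem for $|x|\le1/2$, and is immediate otherwise.

Put $X_\pm:=|\Phi_\ell u|^pe^{\pm KY_\ell}$ and
$$Q(u):=\mathbb E\Big[p\langle u,(Z_\ell^{(1)}+Z_\ell^{(2)})u\rangle+\tfrac p2|Z_\ell^{(1)}u|^2+\tfrac{p(p-2)}2\langle u,Z_\ell^{(1)}u\rangle^2\Big].$$
Since $V_k$ is centered, $Q(u)=O(\delta^2)$. For $y_0\le1$, (8) and (12)–(14) give
$$|\mathbb EX_\pm-1-Q(u)|\le C(y_0+\delta^3).$$
For every $y_0$, both $\mathbb EX_\pm$ and $\mathbb EX_\pm^{-1}$ are at most $e^{C(y_0+\delta)}$. Jensen's inequality then gives $|\log\mathbb EX_\pm|\le C(y_0+\delta)$.

These constants can be taken independent of $K$, because $C_{K,q}\sqrt\omega\le\delta^3$ for small $\mu$. Use the first estimate when $y_0$ is below a small constant, and the second otherwise. In both cases,
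$$|\log\mathbb EX_\pm-Q(u)|\le C_1(y_0+\delta^3).$$

Choose $K:=2C_1$. Since $y_\ell\le y_0/2+Y_\ell$ and $\delta^3=o(\mu\ell)$, inequalities (5) and (6) follow once it is shown that $Q(u)=\mu\ell[\Psi_p(u)+o(1)]$ uniformly in $u$.

### 5) Averaging

Let $(z_t,v_t):=e^{tJ}u$ and $\mathsf N_t:=e^{-tJ}\mathsf N(\zeta)e^{tJ}$, where $\zeta$ is a copy of $\zeta_1$. For $\tau\ge0$, define
$$\varphi(t,\tau):=\mathbb E\Big[\tfrac p2\langle\mathsf N_{t+\tau}u,\mathsf N_tu\rangle+\tfrac p2\langle u,\mathsf N_{t+\tau}\mathsf N_tu\rangle+\tfrac{p(p-2)}2\langle u,\mathsf N_{t+\tau}u\rangle\langle u,\mathsf N_tu\rangle\Big].$$

For any bilinear map $\Lambda$,
$$\mathbb E\Lambda(V_j,V_k)=(\pi_{j-k}-\pi_{j+k})\,\mathbb E\Lambda(\zeta,\zeta),\qquad\pi_i:=\frac{h\gamma^{|i|}}{1+\gamma}.$$
Here $\sum_{i\in\mathbb Z}\pi_i=1$, while $\sum_i|i|\pi_i$ and $\sum_{j,k\ge1}\pi_{j+k}$ are $O(1/h)=o(\ell)$.

By the proof of (12), the quadratic terms of $Q$ that involve $L$ or $H$ are $O(\delta^3)$. Since $\mathsf N_t^2=0$,
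$$Q(u)=p\mu\sum_{k\le\ell}\langle e^{t_kJ}u,He^{t_kJ}u\rangle+\omega^2\sum_{j,k\le\ell}\pi_{j-k}\,\varphi\big(t_{\min(j,k)},|j-k|\omega\big)+o(\mu\ell).$$

The functions being summed are trigonometric polynomials in $t$, with bounded coefficients and frequencies in a fixed finite set. As $\omega\to0$ and $\omega\ell\to\infty$, their averages over $t_1,\dots,t_\ell$ tend to their time means, uniformly in $u$ and $\tau$. Denote time means by a bar.

Each eigendirection of $S$ rotates at nonzero speed. Thus $\overline{|v_t|^2}=1/2$ and $\overline{|Sz_t|^2}=|u|_R^2/2$, and
$$\frac{Q(u)}{\mu\ell}=-\frac{p\alpha}2|u|_R^2+\beta\sum_{i\in\mathbb Z}\pi_i\,\bar\varphi(|i|\omega)+o(1).\tag{15}$$
For fixed $\gamma$, the sum tends to $\bar\varphi(0)$, because $\bar\varphi$ is Lipschitz uniformly in $u$. Moreover,
$$\varphi(t,0)=\tfrac p2\,\mathbb E|\zeta Sz_t|^2+\tfrac{p(p-2)}2\,\mathbb E(v_t^\top\zeta Sz_t)^2 .$$

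*Setting of Theorem 1.* Gaussian fourth moments give
$$\mathbb E\zeta^2=(D+1)I,\qquad\mathbb E(v^\top\zeta x)^2=|v|^2|x|^2+\langle v,x\rangle^2 .$$
Put $\psi(t):=|v_t|^2$. Then $\psi'=2\langle v_t,Sz_t\rangle$ and $\psi''=4|Sz_t|^2-2|u|_R^2$. Therefore
$$|v_t|^2|Sz_t|^2+\langle v_t,Sz_t\rangle^2=\tfrac12\psi\,|u|_R^2+\tfrac14(\psi\psi')' .$$
The mean of the right side is $|u|_R^2/4$, whatever the spectrum of $R$. Hence $\bar\varphi(0)=p(2D+p)|u|_R^2/8$, and (15) gives (7).

*Setting of Theorem 2.* Now $S=I$, so
$$\mathbb E\langle\mathsf N_{t+\tau}u,\mathsf N_tu\rangle=(D+1)\cos\tau\,\langle z_{t+\tau},z_t\rangle,\qquad\mathbb E\langle u,\mathsf N_{t+\tau}\mathsf N_tu\rangle=-(D+1)\sin\tau\,\langle v_{t+\tau},z_t\rangle .$$
Their means are $\frac{D+1}2\cos^2\tau$ and $-\frac{D+1}2\sin^2\tau$.

Further, $\langle u,\mathsf N_tu\rangle=\frac12\operatorname{Im}(e^{2\mathrm it}\Xi)$, where $\Xi:=(z_0+\mathrm iv_0)^\top\zeta(z_0+\mathrm iv_0)$ and $\mathbb E|\Xi|^2=2$. The last product in $\varphi$ thus has mean $\frac14\cos2\tau$. Altogether, $\bar\varphi(\tau)=\frac18p(2D+p)\cos2\tau$. Since
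$$\sum_i\pi_i\cos(2i\omega)=\frac{h^2}{h^2+4\gamma\sin^2\omega}\longrightarrow\frac1{1+4\beta\chi},$$
(7) follows again.

*Setting of Corollary 2.* Independence of the entries gives $\mathbb E\zeta^2\succeq(D-1)I$ and $\mathbb E\langle S^{-1}a_1,x\rangle^4\le k_4|x|^4$. By Cauchy–Schwarz, $\mathbb E(v_t^\top\zeta Sz_t)^2\le k_4|Sz_t|^2$. For $p<0$, the limit $\Psi_p$ of (15) therefore satisfies
$$\frac{\Psi_p(u)}p\ge\frac{|u|_R^2}4\Big(\beta\big[D-1-(2+|p|)k_4\big]-2\alpha\Big).$$
The right side is uniformly positive if $|p|$ is small. ∎

## Appendix C: Proof of Theorems 1 and 2 and Corollary 2

Fix $\mu$ small enough for the applications of Lemma 3 and (8) below. This choice does not involve $g$, $\lambda$, $\sigma$, $\theta_*$ or the initialization. Constants may now depend on all parameters.

Let $n_j:=n_0+j\ell$, and write
$$U_j:=|u_{n_j}|,\qquad\hat y_j:=y_{n_j},\qquad\Omega_j:=\hat y_j+|e_{n_j}| .$$
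Let $X_j>0$ be the norm of $A_{n_j}\cdots A_{n_{j-1}+1}$ applied to the unit vector $u_{n_{j-1}}/U_{j-1}$. If $U_{j-1}=0$, use any fixed unit vector. By Lemma 1,
$$|U_j-X_jU_{j-1}|\le\phi_j:=C\sum_{n_{j-1}<k\le n_j}(1+|e_k|).\tag{16}$$

For $k>n_i$, the vector $e_k$ is a convex combination of $e_{n_i}$ and the vectors $a_\nu\eta_\nu$ with $n_i<\nu\le k$. Hence, for every $q>0$,
$$\mathbb E[\phi_j^q\mid\mathcal F_{n_i}]\le C_q(1+|e_{n_i}|)^q\quad(j>i).\tag{17}$$
Likewise, all unconditional moments of $e_k$ and $\phi_j$ are bounded. By (8), so is $\mathbb Ee^{2K\hat y_j}$. In view of Lemma 4, it suffices to prove the assertions for $U_j$.

### 1) Bounded moments

If $0<p<p_*$, then (7) is uniformly negative. For any $\epsilon>0$, (16) gives $U_j^p\le(1+\epsilon)X_j^pU_{j-1}^p+C_\epsilon\phi_j^p$. With $\epsilon$ small, (5) yields
$$\mathbb E\big[U_j^pe^{K\hat y_j}\big]\le\vartheta\,\mathbb E\big[U_{j-1}^pe^{K\hat y_{j-1}}\big]+C,\qquad\vartheta<1 .$$
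The initial expectation is finite, which proves (i).

### 2) Large states are reached

*Claim.* For every $B$ there is $B'$ such that, for every $\rho$, there is $c>0$ with
$$\mathbb P\big(U_{j+1}\ge\rho,\ \Omega_{j+1}\le B'\mid\mathcal F_{n_j}\big)\ge c\quad\text{on }\{\Omega_j\le B\},\text{ for all }j.\tag{18}$$

Fix a nonzero point $a$ in the support of $a_1$, and put $n:=n_{j+1}$. For $t\ge0$, let $\mathcal E_t$ be the event on which, within this block,

- $|a_k-a|\le1/(1+t)$ for all $k$;
- $|\eta_k|\le1$ for $k\le n-2$;
- $|\eta_{n-1}-t|\le1$ and $|\eta_n+\gamma t|\le1$.

This event is independent of $\mathcal F_{n_j}$. Its probability is positive and does not depend on $j$.

Recall that $\Gamma_ke_k=\gamma\Gamma_{k-1}e_{k-1}+a_k\eta_k$ and $1\le\Gamma_k\le1/h$. On $\mathcal E_t\cap\{\Omega_j\le B\}$, the two large noise samples cancel in $e_n$, up to a bounded term. Thus $|R_k|$, $y_k$ and, for $k\ne n-1$, $|e_k|$ are bounded throughout the block independently of $t$. This defines $B'$.

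On the same event, $|e_{n-1}|\ge ct-C$. By (9), $|f_{n-1}|\ge ct-C$, while the other $f_k$ are bounded. Lemma 1 therefore gives
$$U_{j+1}\ge ct-C(1+U_j)\ \text{ on }\mathcal E_t,\qquad U_{j+1}\ge cU_j-C\ \text{ on }\mathcal E_0 .$$
Use $\mathcal E_0$ if $U_j\ge(\rho+C)/c$, and otherwise use $\mathcal E_t$ with one sufficiently large $t$. This proves (18).

### 3) Growing moments

If $p>\max\{p_*,0\}$, then (7) is uniformly positive. Let $\mathcal V_j:=U_j^pe^{-K\hat y_j}$. Combining $X_j^pU_{j-1}^p\le(1+\epsilon)U_j^p+C_\epsilon\phi_j^p$ with (6) and (17) gives, for $j>i$,
$$\mathbb E[\mathcal V_j\mid\mathcal F_{n_i}]\ge\vartheta\,\mathbb E[\mathcal V_{j-1}\mid\mathcal F_{n_i}]-C(1+|e_{n_i}|)^p,\qquad\vartheta>1 .$$
By (18), the event $\mathcal V_i\ge1+C(1+|e_{n_i}|)^p/(\vartheta-1)$ has positive probability for $i=1$. On it, $\mathbb E[\mathcal V_j\mid\mathcal F_{n_i}]\ge\vartheta^{j-i}$. Since $U_j^p\ge\mathcal V_j$, this proves (ii).

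### 4) Almost sure divergence

If $p_*<0$, apply (5) with exponent $-q$, where $q:=\varepsilon|p_*|/2$. By (7), for small $\mu$,
$$\mathbb E\big[X_j^{-q}e^{K\hat y_j}\mid\mathcal F_{n_{j-1}}\big]\le\Theta^{-q}e^{K\hat y_{j-1}},\qquad\Theta:=e^{(1-\varepsilon)c_*|p_*|\mu\ell}.$$
In Corollary 2, the same inequality holds for some $q>0$ and $\Theta>1$.

Condition on $\mathcal F_{n_i}$, suppose that $\Omega_i\le B'$, and put $\Lambda_j:=X_{i+1}\cdots X_j$. The sequence $(\Theta^{j-i}/\Lambda_j)^qe^{K\hat y_j}$, $j\ge i$, is a nonnegative supermartingale. The maximal inequality, (17) and Markov's inequality provide positive constants $c_2,C_2$, independent of $i$ and $U_i$, such that each of the events
$$\Lambda_j\ge c_2\Theta^{j-i}\ \text{ for all }j\ge i,\qquad\qquad\sum_{j>i}\Theta^{i-j}\phi_j\le C_2$$
has conditional probability at least $3/4$. On their intersection, (16) gives
$$U_j\ge\Lambda_j\Big(U_i-\sum_{k=i+1}^j\frac{\phi_k}{\Lambda_k}\Big)\ge\Lambda_j\big(U_i-C_2/c_2\big).$$

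Let $\mathcal G:=\{\liminf_jj^{-1}\log U_j\ge\log\Theta\}$. Applying (18) with $\rho=1+C_2/c_2$ shows that $\mathbb P(\mathcal G\mid\mathcal F_{n_j})\ge c/2$ whenever $\Omega_j\le B$. By Lévy's law, $\mathcal G$ occurs a.s. on the event that $\Omega_j\le B$ infinitely often. Fatou's lemma gives $\liminf_j\Omega_j<\infty$ a.s. Taking the union over integer $B$ yields $\mathbb P(\mathcal G)=1$. This proves (iii) and Corollary 2. ∎

## Appendix D: Proof of Theorem 3(i)

One has $R_{n+1}\succeq(1-1/\Gamma_{n+1})R_n$ and $1/\Gamma_n\to h$. Also, $M_n^{-1}$ equals $\varpi R_n^{-1}$ or $I+(\kappa R_n)^{-1}$. Thus, for small $m$ and large $n$,
$$M_{n+1}^{-1}\preceq(1+h')M_n^{-1},\qquad h':=(2\alpha-\varepsilon/2)m .\tag{19}$$
Set $t:=(2\alpha-\beta-\varepsilon/4)m/2$, and define
$$\widetilde F_M(z,w):=\beta|z|^2+2\beta\langle z,w\rangle+\langle w+tz,M^{-1}(w+tz)\rangle .$$
For $(z',w')=A(M_n)(z,w)$, (19) gives
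$$\widetilde F_{M_{n+1}}(z',w')\le\widetilde F_{M_n}(z',w')+h'\langle w'+tz',M_n^{-1}(w'+tz')\rangle .\tag{20}$$

The right side splits over the eigendirections of $M_n$. Consider one with eigenvalue $s\in[m,1]$, and put $X:=\beta z^2$ and $Y:=w^2/s$. Then
$$|F_s-X-Y|\le\sqrt\beta\,(X+Y),\qquad\widetilde F_s-F_s=\frac{2tzw+t^2z^2}s=O(\sqrt m)(X+Y).$$
Hence $\widetilde F_s\asymp X+Y$ for small $m$.

Let $\mathcal D$ be the negative of the right side of (4). Since $2\alpha-\beta-\alpha^2s\ge\alpha\beta$ and $w=w'-\beta sz$,
$$\mathcal D\ge cs(X+Y),\qquad\mathcal D=s\big[(2\alpha-\beta)X+\beta Y+O(\sqrt s)(X+Y)\big].\tag{21}$$

The remaining terms in (20) follow from $t=O(m)$, $m\le s$, and the identity
$$z'w'-zw=-w^2+\beta s(1-s)z^2-s(1+\beta)zw .$$
Each with an error $O(m\sqrt s)(X+Y)$, they are
$$\frac{2t}s(z'w'-zw)\approx2t(X-Y),\qquad\frac{t^2}s(z'^2-z^2)\approx0,\qquad\frac{h'}s(w'+tz')^2\approx h'Y .$$
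This eigendirection therefore contributes
$$\widetilde F_s(z,w)-\mathcal D+m\Big[(2\alpha-\beta)X+\beta Y-\big(\tfrac\varepsilon4+O(\sqrt s)\big)(X+Y)\Big]$$
to the right side of (20).

Choose $s_0=s_0(\alpha,\varepsilon)$ small. For $s\le s_0$, the second part of (21) and $s\ge m$ bound this contribution by $(1-cm)\widetilde F_s(z,w)$. For $s>s_0$, the first part of (21) does the same, provided $m_0$ is small. None of these constants depends on $D$.

Thus, for large $n$, the homogeneous part of (2) contracts the norms $\widetilde F_{M_n}^{1/2}$ by a fixed factor. These norms are equivalent to the Euclidean one, uniformly in $n$. Finally, $G_ne_n$ is centered Gaussian with covariance at most $\sigma^2G_nR_nG_n\preceq\sigma^2G_n$, so $f_n$ has bounded moments. Minkowski's inequality completes the proof. ∎

## Appendix E: Proof of Theorem 3(ii)

The inputs excite a weak coordinate once per half-oscillation. Between excitations, forgetting increases the term $w^2/s$ of the energy. Each excitation is timed to occur when $w=0$, so it takes none of that energy back.

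### 1) The inputs

Choose $\epsilon>0$ with $2\alpha(1+3\epsilon)<2\alpha+\varepsilon$. Let $m'\in[(1+\epsilon)m,(1+3\epsilon)m]$ be a parameter to be fixed below. Put
$$P:=\Big\lfloor\frac\pi{\sqrt{\beta(1+2\epsilon)m}}\Big\rfloor,\qquad q:=\frac h{1-\gamma^P},\qquad\bar a:=\sqrt{m'/q}.$$
Take $a_n:=(0,\bar a)$ if $P$ divides $n$, and $a_n:=(1,0)$ otherwise. As $m\to0$, one has $hP=O(\sqrt m)$ and $q\sim1/P$. In particular, $\bar a<1$.

For $0\le k<P$, the matrix $R_{jP+k}$ converges exponentially in $j$ to $\operatorname{diag}(1-q\gamma^k,\,m'\gamma^k)$. Hence $M_{jP+k}$ is diagonal and converges exponentially too. Its first limiting entry exceeds $1/3$. Under the three rules, its second limiting entry $s_k$ is given, respectively, by
$$\frac1{s_k}=\frac{\gamma^{-k}}{m'},\qquad\frac1{s_k}=\frac{\gamma^{-k}-q}{m'},\qquad\frac1{s_k}=\frac{\gamma^{-k}}{m'}+1 .$$
In every case,
$$s_k=m'\big(1+O(\sqrt m)\big),\qquad\frac1{s_{k+1}}-\frac1{s_k}=\frac h{m'}\big(1+o(1)\big)\quad(k\le P-2).\tag{22}$$
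In particular, $M_n\succeq mI$ for all large $n$.

### 2) An unstable eigenvalue

Let $(\mathsf z_0,\mathsf w_0):=(1,0)$ and $(\mathsf z_{k+1},\mathsf w_{k+1}):=A(s_k)(\mathsf z_k,\mathsf w_k)$. In the coordinates $(\mathsf z,\mathsf w/\sqrt{\beta m'})$, each step differs by $O(m)$ from a rotation through the angle $\sqrt{\beta m'}$. Therefore, uniformly in $k\le P$ and $m'$,
$$\mathsf z_k=\cos\big(k\sqrt{\beta m'}\big)+o(1),\qquad\mathsf w_k=\sqrt{\beta m'}\,\big[\sin\big(k\sqrt{\beta m'}\big)+o(1)\big].$$
Thus $\mathsf w_P$ has opposite signs at the two ends of the interval for $m'$. By continuity, $m'$ can be chosen so that $\mathsf w_P=0$.

Set $s_P:=s_0$ and telescope $F_{s_k}(\mathsf z_k,\mathsf w_k)$. By (4),
$$\beta(\mathsf z_P^2-1)=\sum_{k=0}^{P-1}\Big[\Big(\frac1{s_{k+1}}-\frac1{s_k}-\beta\Big)\mathsf w_{k+1}^2-\beta s_k(2\alpha-\beta-\alpha^2s_k)\mathsf z_k^2\Big].$$
The jump from $s_{P-1}$ to $s_P$ contributes nothing, since $\mathsf w_P=0$. The total rotation angle is $\pi+o(1)$, so the squared sine and cosine both average to $1/2+o(1)$. By (22),
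$$\mathsf z_P^2-1=\frac P2\big(h-2\alpha m'+o(m)\big)>0 .$$

Hence $\Pi:=A(s_{P-1})\cdots A(s_0)$ has the eigenvector $\mathbf e:=(1,0)^\top$, with eigenvalue $\varrho:=\mathsf z_P$ of modulus greater than one. Since $\det\Pi=\prod_k(1-\alpha s_k)\in(0,1)$, the other eigenvalue has modulus less than one. Let $l$ be the left eigenvector for $\varrho$ with $l\mathbf e=1$.

### 3) The noisy, regularized recursion

Let $\hat u_j\in\mathbb R^2$ collect the second coordinates of $z_{jP}$ and $w_{jP-1}$. It is $\mathcal F_{jP-1}$-measurable. For $j\ge1$ and $jP\le n<(j+1)P$,
$$[d_n]_2=[M_n]_{22}\big([z_n]_2-\bar e_j\big),\qquad\bar e_j:=\frac{\sum_{i=1}^j\gamma^{P(j-i)}\eta_{iP}}{\bar a\sum_{i=1}^j\gamma^{P(j-i)}} .$$
Consequently, Lemma 1 gives
$$\hat u_{j+1}=\Pi_j\hat u_j+\bar e_j(I-\Pi_j)\mathbf e+O(1).$$
Here the deterministic matrices $\Pi_j$ tend to $\Pi$ exponentially. The last term comes from $\lambda\xi_n$ and has a deterministic bound.

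In a suitable operator norm, $\Pi/\varrho$ has norm one. Products of consecutive matrices $\Pi_i/\varrho$ are therefore uniformly bounded. The limits
$$l_j:=\lim_{i\to\infty}l\,(\Pi_i/\varrho)\cdots(\Pi_j/\varrho)$$
exist, because successive terms differ by $O(|\Pi_i-\Pi|)$. They satisfy $l_j\to l$ and $l_{j+1}\Pi_j=\varrho\,l_j$. Thus $\mathcal Y_j:=l_j\hat u_j$ obeys
$$\mathcal Y_{j+1}=\varrho\,\mathcal Y_j+\tau_j\bar e_j+O(1),$$
with deterministic $\tau_j\to1-\varrho$. In particular, $\varrho^{-j}\mathcal Y_j$ converges a.s. to a limit $\mathcal Y_\infty$.

On the event $\{\mathcal Y_\infty=0\}$, for every $j$,
$$\Big|\mathcal Y_j+\sum_{i\ge j}\varrho^{\,j-i-1}\tau_i\bar e_i\Big|\le C .$$
Given $\mathcal F_{jP-1}$, the expression inside the absolute value is Gaussian. The coefficient of $\eta_{jP}$ in it tends to
$$\frac{(1-\varrho)(1-\gamma^P)}{\bar a(\varrho-\gamma^P)}\ne0 .$$
Its conditional variance is therefore bounded away from zero for large $j$. It follows that $\mathbb P(\mathcal Y_\infty=0\mid\mathcal F_{jP-1})\le1-c$ for large $j$, and Lévy's law gives $\mathcal Y_\infty\ne0$ a.s.

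Hence $|\hat u_j|$ grows exponentially a.s. The matrices $G_n$ are bounded in this example and $e_n$ has bounded moments, so Lemma 4 completes the proof. ∎
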